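# An Exact Signal Dependent Threshold on the Condition Number for Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a signal with $K\ge2$ nonzero coefficients, how ill conditioned must a dictionary be for Orthogonal Least Squares (OLS) to miss its support from noise-free data? We determine this threshold exactly, for every signal, when the atoms may have arbitrary norms. A worst dictionary is obtained by compressing an orthonormal basis along a single direction. The threshold is governed by the decay angle $\Phi$ introduced by Bosse. It always lies between $7/8+\cot\Phi$ and $1+\cot\Phi$, and it solves $\kappa+1/\kappa=1+1/\sin\Phi$ when $\cos\Phi\ge4/5$. The optimal condition for recovering all $K$-sparse signals is $\kappa<1+1/\sqrt{K-1}$, and the decay rate that ensures recovery grows like $\kappa$ instead of $\kappa^2$. We also obtain sufficient conditions, not claimed to be optimal, for unit norm dictionaries and for bounded noise.**

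***Index Terms*—Condition number, greedy algorithms, majorization, orthogonal least squares (OLS), Restricted Isometry Property (RIP), Wielandt inequality**

## I. INTRODUCTION

We wish to find the support $S$ of a vector $x\in\mathbb C^N$ with $K<N$ nonzero entries from

$$y=Ax,\tag{1}$$

where the columns $a_i$ of the dictionary $A\in\mathbb C^{m\times N}$ are called atoms. Orthogonal Least Squares (OLS) [1] and Orthogonal Matching Pursuit (OMP) [2] do so one atom at a time. Their guarantees are usually stated with the Restricted Isometry Constant (RIC) $\delta_k$ [3], the least $\delta$ such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ for all $k$-sparse $z$.

For OMP, the optimal condition for recovery in $K$ iterations is $\delta_{K+1}<1/\sqrt{K+1}$ [4]. For OLS with unit norm atoms, Kim, Wang and Shim [6] improved on [5] and found the optimal condition, which is $\delta_{K+1}<1/\sqrt K$ when $K\ge4$. For atoms of arbitrary norms, $\delta_{K+1}<1/(2\sqrt{K+1}+1)$ suffices [5, Corollary 2], and another sufficient condition is given in [6]. To our knowledge, the optimal constant was not known in that case.

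Decay of the coefficients relaxes such conditions. This was shown for OMP under the RIP in [7], and for both algorithms under coherence assumptions in [8]. For OLS under the RIP, Bosse [9] introduced the angle $\Phi$ given by

$$\cos\Phi=\min_{\emptyset\ne R\subset S}\frac{\|x_R\|_\infty}{\|x_R\|}.\tag{2}$$

The minimum is reached on a set formed by the smallest coefficients, so it is computed by sorting. Using the generalized Wielandt inequality [10], [11], he proved that OLS succeeds if $\delta_{K+1}<(\cos\Phi-\delta_K)/(1-\delta_K\cos\Phi)$. In terms of $\delta_{K+1}$ alone, this gives the sufficient condition

$$\delta_{K+1}<\frac{1-\sin\Phi}{\cos\Phi}.\tag{3}$$

Wielandt's inequality sees a matrix only through its condition number, and OLS does not require normalized atoms. The quantity on which that analysis really bears is therefore

$$\kappa(A,S)=\max_{j\notin S}\operatorname{cond}(A_{S\cup\{j\}})\le\sqrt{\frac{1+\delta_{K+1}}{1-\delta_{K+1}}},\tag{4}$$

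where $\operatorname{cond}$ is the ratio of the extreme singular values. This raises a question about each individual signal. *What is the smallest condition number of a dictionary on which OLS fails to recover it?* It is not clear beforehand that the answer depends on $\Phi$ at all, since $\Phi$ could be an artifact of the proof.

We answer this question for noise-free data, $K\ge2$, and atoms of arbitrary norms.

- Theorem 1 gives the threshold $\kappa^*(x)$ of every signal as the value of an explicit optimization problem, together with a worst dictionary.
- Theorem 2 shows that $\kappa^*(x)$ equals $1+\cot\Phi$ up to an error of at most $1/8$, and gives closed forms for flat signals and for $\cos\Phi\ge4/5$. For comparison, (3) reads $\kappa^2<\cot(\Phi/2)$ through (4). For small $\Phi$, this is of the order of the square root of the true threshold.
- The optimal condition for all $K$-sparse signals follows, as does the hardest signal for a given $\Phi$.

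The analysis of [9] uses Wielandt's inequality twice, once for a wrong atom and once for a correct one. We treat all the atoms together, by showing that a failure survives when the Gram matrix is replaced by a rank one perturbation of the identity.

Section II recalls the algorithm. Section III gives a sharp bound on its selection rule. Section IV treats the noise free case, and Section V bounded noise.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $|x|$ is the vector of moduli of $x$. $A_R$ and $x_R$ are restrictions to an index set $R$. $P_T^\perp$ projects onto the orthogonal complement of the span of $A_T$. The $e_i$ are the canonical vectors, and $\preceq$ is the order on Hermitian matrices. A vector is *flat* if its nonzero entries have the same modulus.

## II. THE OLS ALGORITHM

OLS starts from $T=\emptyset$. At each iteration it forms the residual $r=P_T^\perp y$ and adds to $T$ an index $i\notin T$ that maximizes the score

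$$\frac{|\langle a_i,r\rangle|}{\|P_T^\perp a_i\|}.\tag{5}$$

Without noise it stops when $r=0$. We say that OLS *recovers* $x$ if its first $K$ selections form $S$, however ties are broken.

Suppose that $T\subsetneq S$ and $j\notin S$. Put $R=S\setminus T$, give the atom $j$ the index $0$, and let

$$G=A_{\{0\}\cup R}^HP_T^\perp A_{\{0\}\cup R}.$$

Since $z^HGz=\min_{z'}\|A_{\{0\}\cup R}z+A_Tz'\|^2$, the eigenvalues of $G$ lie between the extreme eigenvalues of $A_{S\cup\{j\}}^HA_{S\cup\{j\}}$ [12, Lemma 5]. Hence $\operatorname{cond}(G)\le\kappa(A,S)^2$. If $x_R$ is extended by $x_0=0$, the noiseless scores (5) are

$$s_i(G)=\frac{|(Gx_R)_i|}{\sqrt{G_{ii}}},\qquad i\in\{0\}\cup R.\tag{6}$$

Each iteration thus leads to the same problem: how large must $\operatorname{cond}(G)$ be for $s_0$ to reach $\max_{i\in R}s_i$?

## III. A SHARP BOUND ON THE NOISELESS OLS SELECTION RULE

Let $u$ be a nonzero vector with nonnegative entries. A triple $(\xi,b,c)$ is *admissible* for $u$ if $\xi$ is a positive multiple of $u$, $b$ is a nonnegative vector of the same length, $0<c\le1$, and

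$$\xi_i^2+b_i^2-2c\,\xi_ib_i\le1-c^2\quad\text{for all }i,\tag{7}$$

$$\sum_i\xi_ib_i\ge c.\tag{8}$$

We define $\kappa_1(u)\in(1,\infty]$ by

$$\kappa_1(u)^{-2}=\max\{c^2-\|b\|^2:\ (\xi,b,c)\text{ admissible for }u\}.\tag{9}$$

The following facts will be used throughout.

- Multiplying a pair $(\xi_i,b_i)$ by a number in $[0,1]$ preserves (7). We may therefore assume equality in (8). Zero entries of $u$ play no role.
- Condition (7) is equivalent to

$$(\xi_i-cb_i)^2\le(1-c^2)(1-b_i^2),\tag{10}$$

and to the same inequality with $\xi_i$ and $b_i$ exchanged.
- If $c=1$, then $\xi=b$ and the best value in (9) is $0$. If $c<1$, then $\xi_i,b_i\le1$. Hence the maximum exists by compactness, and $\kappa_1(u)=\infty$ when $u$ has a single nonzero entry.

For fixed $c<1$ and $\xi$, problem (9) is of water-filling type. When it is feasible, the best $b_i$ is $\mu\xi_i$ clipped to the interval with endpoints $c\xi_i\pm\sqrt{(1-c^2)(1-\xi_i^2)}$, where $\mu\ge0$ is the least value for which (8) holds. Only two scalar parameters remain to be optimized.

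The next lemma is the analogue of Wielandt's inequality for a competition between several atoms.

**Lemma 1.** *Let $x_R\ne0$ and $\kappa_1=\kappa_1(|x_R|)$.*

*(i) If $G$ is positive definite, $\operatorname{cond}(G)\le\kappa^2$ and $1\le\kappa<\kappa_1$, then*

$$s_0(G)\le\sqrt{\frac{1-\kappa^{-2}}{1-\kappa_1^{-2}}}\ \max_{i\in R}s_i(G).\tag{11}$$

*(ii) If $\kappa_1<\infty$, there is a matrix $G=I-vv^H$ with $\operatorname{cond}(G)=\kappa_1^2$ and $s_0(G)\ge\max_{i\in R}s_i(G)$.*

*Proof.* See Appendix A. ∎

Flat signals are commonly regarded as the hardest ones, and this is proved under coherence assumptions in [8]. The next lemma orders magnitude profiles more finely. Recall that a vector $p'$ is *majorized* by $p$ if both have the same sum and, for every $k$, the $k$ largest entries of $p'$ sum to at most those of $p$. This holds if and only if $p'=Dp$ for a doubly stochastic matrix $D$ [13].

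**Lemma 2.** *If $(u_i'^2)$ is majorized by $(u_i^2)$, then $\kappa_1(u')\le\kappa_1(u)$.*

*Proof.* Write $(u_i'^2)=D(u_i^2)$, and let $(\xi,b,c)$ be admissible for $u$. Define $\xi',b'\ge0$ by $(\xi_i'^2)=D(\xi_i^2)$ and $(b_i'^2)=D(b_i^2)$. The Cauchy–Schwarz inequality gives $\xi_i'b_i'\ge\sum_lD_{il}\xi_lb_l$. Averaging (7) along a row of $D$ then gives (7) for $(\xi',b',c)$, and summing over $i$ gives (8). Finally, $\xi'$ is a multiple of $u'$ and $\|b'\|=\|b\|$. ∎

To evaluate $\kappa_1$, let $\kappa_0(\phi)$ denote, for $0<\phi<\pi/2$, the solution $\kappa>1$ of

$$\kappa+\frac1\kappa=1+\frac1{\sin\phi},\qquad\text{or equivalently}\qquad(\kappa-1)^2+\Big(1-\frac1\kappa\Big)^2=\cot^2\phi.\tag{12}$$

It is a decreasing function of $\phi$.

**Lemma 3.** *Let $u$ have at least two nonzero entries, and let $\cos\phi=\|u\|_\infty/\|u\|$. Then*

$$\kappa_0(\phi)\le\kappa_1(u)\le1+\cot\phi.\tag{13}$$

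*The left inequality is an equality if $\cos\phi\ge4/5$. The right one is an equality if $u$ is flat.*

*Proof.* See Appendix B. ∎

## IV. EXACT SUPPORT RECOVERY IN THE NOISE FREE CASE

Define

$$\kappa^*(x)=\min_{\emptyset\ne R\subset S}\kappa_1(|x_R|).\tag{14}$$

By Lemma 3 it is finite when $K\ge2$.

**Theorem 1.** *Let $x$ have support $S$, with $|S|=K\ge2$, and let $y=Ax$.*

*(i) OLS recovers $x$ on every dictionary such that $\kappa(A,S)<\kappa^*(x)$.*

*(ii) For every $\kappa\ge\kappa^*(x)$, there is a dictionary $A=(I-vv^H)^{1/2}$ with $K+1$ atoms and $\kappa(A,S)=\kappa$ on which OLS does not recover $x$. If $\kappa>\kappa^*(x)$, the failure occurs however ties are broken.*

*Proof.* (i) Suppose that the atoms selected so far form a set $T\subsetneq S$. By Section II and (11), every wrong atom has a strictly smaller score than the best atom of $S\setminus T$. The next selection is therefore correct. Since $A_S$ has full rank, the residual vanishes exactly when $T=S$.

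(ii) Let $R$ attain the minimum in (14). Take $v$ from Lemma 1(ii), and extend it by zeros on $S\setminus R$. Increase $|v_0|$, if necessary, until $\|v\|^2=1-\kappa^{-2}$. This leaves $s_i$ unchanged for $i\in R$, and strictly increases

$$s_0=\frac{|v_0|\,|v^Hx|}{\sqrt{1-|v_0|^2}}.$$

The dictionary $(I-vv^H)^{1/2}$ has condition number $\kappa$. Its atoms in $S\setminus R$ are orthogonal to those in $\{0\}\cup R$, so selecting them does not change the scores of the latter. OLS must select from $\{0\}\cup R$ within $K$ iterations. The first time it does, the wrong atom $0$ has a maximal score, and it is the only maximizer if $\kappa>\kappa^*(x)$. ∎

The dictionary in (ii) can be multiplied by a constant so that equality holds in (4). The exact threshold on $\delta_{K+1}$, over dictionaries with arbitrary column norms, is therefore $(\kappa^{*2}-1)/(\kappa^{*2}+1)$.

Although (14) involves the whole signal, a single parameter almost determines it.

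**Theorem 2.** *For every signal with at least two nonzero entries,*

$$\kappa_0(\Phi)\le\kappa^*(x)\le1+\cot\Phi.\tag{15}$$

*The left inequality is an equality if $\cos\Phi\ge4/5$, and the right one is an equality if $x$ is flat. Moreover,*

$$0\le1+\cot\Phi-\kappa^*(x)\le\min\Big\{\frac18,\ 2\cot^2\Phi,\ \frac{\tan\Phi}2\Big\}.\tag{16}$$

*Proof.* Every $R$ with $|R|\ge2$ has an angle $\phi\le\Phi$, so $\kappa_1(|x_R|)\ge\kappa_0(\phi)\ge\kappa_0(\Phi)$. Applying Lemma 3 to a set attaining (2) gives the upper bound and the first equality case. For a flat signal, Lemma 3 gives $\kappa_1(|x_R|)=1+1/\sqrt{|R|-1}$. This is least for $R=S$, where it equals $1+\cot\Phi$. Inequality (16) is proved in Appendix C. ∎

In particular, $(\kappa^*(x)-1)/\cot\Phi$ tends to $1$ both as $\cos\Phi\to0$ and as $\cos\Phi\to1$, uniformly over all signals and all $K$.

By (4) and (12), the lower bound in (15) shows that OLS recovers $x$ whenever

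$$\delta_{K+1}<\frac{\sqrt{(1-\sin\Phi)(1+3\sin\Phi)}}{1+\sin\Phi}.\tag{17}$$

Condition (3) is the same expression with $1+\sin\Phi$ in place of $1+3\sin\Phi$. Thus (17) is always less restrictive. For arbitrary column norms, it cannot be improved for any signal with $\cos\Phi\ge4/5$.

### A. Flat signals

**Corollary 1.** *Let $K\ge2$. OLS recovers every signal supported on a set $S$ of size $K$ if*

$$\kappa(A,S)<1+\frac1{\sqrt{K-1}}.\tag{18}$$

*It recovers every $K$-sparse signal if*

$$\delta_{K+1}<\frac{2\sqrt{K-1}+1}{2K-1+2\sqrt{K-1}}.\tag{19}$$

*Both constants are optimal over dictionaries with arbitrary column norms.*

*Proof.* The uniform probability vector of length $K$ is majorized by every other one. By Lemmas 2 and 3, $\kappa_1(|x_R|)\ge1+1/\sqrt{K-1}$ whenever $|R|\le K$, with equality for a flat vector of length $K$. Theorem 1 and (4) give the result. For a signal with one nonzero entry, the proof of Theorem 1(i) applies with $\kappa_1=\infty$. ∎

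For $K=2$, the bound (19) equals $3/5$, and the worst Gram matrix is $I-\frac14\mathbf 1\mathbf 1^T$. Up to scaling and signs, this is Example 2 of [5].

For $K\ge3$, the bound (19) is strictly smaller than the optimal constant $1/\sqrt{K+1}$ of OMP. Indeed, with $z=\sqrt{K-1}$, this comparison reduces to $4z^3-z^2-4z-1>0$, which holds for $z\ge\sqrt2$. When the atoms may have unequal norms, OLS thus has the more restrictive worst case condition on the RIC.

### B. Decaying signals

We first identify the hardest signal for a given decay angle.

**Corollary 2.** *Let $K\ge2$ and $0<\gamma<1$. For $1\le k\le K$, define $g_k>0$ by*

$$\gamma_k=\max\Big\{\gamma^2,\frac1{K-k+1}\Big\},\qquad g_k^2=\gamma_k\prod_{l<k}(1-\gamma_l).$$

*Among the signals with $K$ nonzero entries and $\cos\Phi\ge\gamma$, the least threshold is attained by $g$ and equals $\kappa_1(g)$.*

*Proof.* The ratio $g_{k+1}^2/g_k^2=\gamma_{k+1}(1-\gamma_k)/\gamma_k$ is at most $1$. Also $g_k^2=\gamma_k\sum_{l\ge k}g_l^2$. Hence $g$ belongs to the class.

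Let $x$ belong to the class. Normalize $|x_R|$, sort it and pad it with zeros to length $K$. Its $k$-th entry carries at least a fraction $\gamma_k$ of the energy of the entries $k,\dots,K$. The energy beyond the $k$-th entry is therefore at most $\prod_{l\le k}(1-\gamma_l)$, which is the corresponding value for $g$. Lemma 2 gives $\kappa_1(|x_R|)\ge\kappa_1(g)\ge\kappa^*(g)$. Taking $x=g$ shows that $\kappa^*(g)=\kappa_1(g)$. ∎

The hardest signal thus decays geometrically and then ends with a flat part.

We say that $x$ has decay rate $\alpha>1$ if each of its sorted nonzero moduli is at least $\alpha$ times the next one.

**Corollary 3.** *OLS recovers every signal of decay rate $\alpha$ and support $S$ if $\kappa(A,S)\le\kappa$ and*

$$\alpha\ge\kappa+\frac1\kappa-1.\tag{20}$$

*In terms of the RIC, $\alpha\ge2/\sqrt{1-\delta_{K+1}^2}-1$ suffices. When the right-hand side of (20) exceeds $5/3$, no smaller rate is sufficient for all $K$ and all dictionaries with arbitrary column norms.*

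*Proof.* Summing a geometric series gives $\sin\Phi<1/\alpha$, so (20) implies $\kappa<\kappa_0(\Phi)$.

Conversely, let $5/3\le\alpha<\kappa+1/\kappa-1$, and let $x$ be geometric with ratio $\alpha$. Then $\cos\Phi\ge4/5$, and $\sin\Phi\to1/\alpha$ as $K\to\infty$. For large $K$, Theorem 2 gives $\kappa^*(x)=\kappa_0(\Phi)<\kappa$. ∎

The corresponding requirement in [9, (21)] can be written $\alpha>2/(1-\delta_{K+1}^2)-1$, which grows like $\kappa^2/2$.

*Example.* The table compares the bound on the condition number given by (3) with the exact threshold.

| $1/\sin\Phi$ | From (3) | Exact $\kappa^*(x)$ | $1+\cot\Phi$ |
|---|---|---|---|
| 2 | 1.93 | 2.62 | 2.73 |
| 10 | 4.47 | 10.91 | 10.95 |
| 100 | 14.14 | 100.990 | 100.995 |

### C. Gaussian random amplitudes

This case is explored numerically in [9]. Theorem 2 gives its exact asymptotics, the dictionary being allowed to depend on the realization of the signal.

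**Corollary 4.** *If the $K$ nonzero coefficients are independent standard circular complex Gaussian variables, then almost surely*

$$\sqrt K\,(\kappa^*(x)-1)\longrightarrow\Big(\max_{t>0}\frac{1-(1+t)e^{-t}}t\Big)^{-1/2}\approx1.83.$$

*Proof.* The variables $X_i=|x_i|^2$ are exponential with mean $1$. By (2),

$$\frac1{K\cos^2\Phi}=\sup_{t>0}\frac1K\sum_i\frac{X_i}t\mathbf 1_{\{X_i\le t\}}=\sup_{t>0}\int_0^1\frac{\#\{i:\ st<X_i\le t\}}K\,ds.$$

By the Glivenko–Cantelli theorem, the integral converges almost surely to $(1-(1+t)e^{-t})/t$, uniformly in $t$. The result follows from (16). ∎

### D. Link with unit norm dictionaries

The sufficient conditions above apply in particular to unit norm dictionaries, but need not be optimal for them. For instance, the condition of [6] is slightly less restrictive than (19). Nor do we claim to improve in every case on the condition of [9] that also uses $\delta_K$.

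The loss is limited, as a variant of the example of [14] shows. Let $R$ attain (2), put $\hat x=x_R/\|x_R\|$, and consider the Gram matrix

$$I+\cos\Phi\,(e_0\hat x^H+\hat xe_0^H)$$

on $\{0\}\cup S$. Its diagonal entries equal $1$, and its extreme eigenvalues are $1\pm\cos\Phi$. The score of the wrong atom is $\cos\Phi\,\|x_R\|=\|x_R\|_\infty$, so OLS can fail as in Theorem 1(ii).

The threshold of $x$ over unit norm dictionaries therefore lies between $\kappa^*(x)$ and $\cot(\Phi/2)$. By (16), $\cot(\Phi/2)\le1+2\cot\Phi\le2\kappa^*(x)$, and both bounds equal $1+\cos\Phi+O(\cos^2\Phi)$ as $\cos\Phi\to0$.

## V. EXACT SUPPORT RECOVERY IN PRESENCE OF BOUNDED NOISE

Inequality (11) provides a margin as soon as the condition number is below the threshold. Following the perturbation argument of [12], we turn it into a condition on the noise.

**Theorem 3.** *Let $K\ge2$ and $y=Ax+n$ with $\|n\|\le\epsilon$. Assume that $\kappa=\kappa(A,S)<\kappa^*(x)$. Let $\sigma$ be the least singular value of $A_S$, and put*

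$$a=\max_{i\in S}\|a_i\|,\qquad\tau=\sqrt{\frac{1-\kappa^{-2}}{1-\kappa^*(x)^{-2}}}<1.$$

*Then OLS with stopping rule $\|r\|\le\epsilon$ selects $S$ in $K$ iterations and stops, provided*

$$\min_{i\in S}|x_i|>\frac{2a\,\epsilon}{(1-\tau)\,\sigma^2}.\tag{21}$$

*Proof.* Let $T\subsetneq S$, $R=S\setminus T$ and $r^0=P_T^\perp Ax$. Write $x_{\min}$ for the left-hand side of (21), and $s$ for the largest noiseless score in $R$. As in [5],

$$\sigma^2\|x_R\|^2\le\|r^0\|^2\le s\sum_{i\in R}|x_i|\,\|P_T^\perp a_i\|\le s\,a\,\|x_R\|_1.$$

Since $\|x_R\|^2\ge x_{\min}\|x_R\|_1$, we get $s\ge\sigma^2x_{\min}/a$.

By (11), the noiseless score of every wrong atom is at most $\tau s$. The noise changes each score by at most $\epsilon$, and $(1-\tau)s>2\epsilon$ by (21). The next selection is thus correct.

Since $a\ge\sigma$, we also have $\|r\|\ge\sigma x_{\min}-\epsilon>\epsilon$, so the algorithm does not stop early. When $T=S$, we have $\|r\|=\|P_S^\perp n\|\le\epsilon$. ∎

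The result covers the whole range $\kappa<\kappa^*(x)$. The bound of [9, Theorem 3] is always at least $2\epsilon/\cos\Phi$, whereas (21) contains no such factor. We do not claim that (21) is optimal.

## VI. CONCLUSION

For atoms of arbitrary norms and noise-free data, we have determined the condition number at which OLS can first fail on any given signal with at least two nonzero entries. It is within $1/8$ of $1+\cot\Phi$, so the decay angle of [9] describes the algorithm itself and is not an artifact of its analysis. The exact signal dependent thresholds for unit norm dictionaries and for noisy data are not determined here. Neither is the question of whether the minimum in (14), like that in (2), is always reached on a set formed by the smallest coefficients.

## APPENDIX A
## PROOF OF LEMMA 1

We write $x$ for $x_R$ extended by $x_0=0$.

*Proof of (i).* Scale $G$ so that $\kappa^{-2}I\preceq G\preceq I$, and put $q(z)=z^HGz$. For every index $i$,

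$$\min_{\gamma\in\mathbb C}q(x-\gamma e_i)=q(x)-s_i^2.\tag{22}$$

Since $q(x)>0$, some $s_i$ with $i\in R$ is positive. Let $t=\min\{1,\ s_0/\max_{i\in R}s_i\}$. We may assume that $t>0$.

We first reduce to a rank one perturbation, using the step that underlies Wedderburn's rank reduction formula [15]. Let $w=x-\gamma e_0$ attain (22) for $i=0$, and put $M=I-G\succeq0$. Define

$$v=\frac{Mw}{\sqrt{w^HMw}},$$

or $v=0$ if $w^HMw=0$. By the Cauchy–Schwarz inequality, $|v^Hz|^2\le z^HMz$ for all $z$, with equality for $z=w$. The matrix $G'=I-vv^H$ and its quadratic form $q'$ therefore satisfy

$$q'\ge q,\qquad q'(w)=q(w),\qquad\|v\|^2\le1-\kappa^{-2}.$$

Let $s_i'=s_i(G')$. For $i\in R$, (22) gives

$$\begin{aligned}q'(x)-s_0'^2&\le q'(w)=q(x)-s_0^2\le q(x)-t^2s_i^2\\&=(1-t^2)q(x)+t^2\min_\gamma q(x-\gamma e_i)\\&\le(1-t^2)q'(x)+t^2\min_\gamma q'(x-\gamma e_i)=q'(x)-t^2s_i'^2.\end{aligned}$$

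Hence $s_0'\ge ts_i'$ for all $i\in R$. As $G'$ is positive definite, it follows that $s_0'>0$.

We now read off an admissible triple. We have

$$s_0'=\frac{|v_0|\,|v^Hx|}{\sqrt{1-|v_0|^2}},\qquad s_i'=\frac{|x_i-v_i\,v^Hx|}{\sqrt{1-|v_i|^2}}.\tag{23}$$

Multiply $v$ by a phase so that $c=v^Hx$ is positive. Then multiply $x$ by a positive number so that $c^2+(s_0'/t)^2=1$. The inequalities $s_i'\le s_0'/t$ become

$$|x_i-cv_i|^2\le(1-c^2)(1-|v_i|^2).$$

Since $\big||x_i|-c|v_i|\big|\le|x_i-cv_i|$ and $c\le\sum_{i\in R}|x_i||v_i|$, the triple $(|x_R|,|v_R|,c)$ is admissible by (10). Moreover, (23) and our normalization give

$$1-c^2=\frac{|v_0|^2}{|v_0|^2+t^2(1-|v_0|^2)}\le\frac{|v_0|^2}{t^2}.$$

Therefore

$$1-\kappa_1^{-2}\le1-c^2+\|v_R\|^2\le\frac{\|v\|^2}{t^2}\le\frac{1-\kappa^{-2}}{t^2}.$$

Because $\kappa<\kappa_1$, this forces $t<1$. Thus $t=s_0/\max_{i\in R}s_i$, and (11) follows.

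*Proof of (ii).* Let $(\xi,b,c)$ attain (9), with equality in (8), and scale $x$ so that $|x_R|=\xi$. Let $v_i$ have modulus $b_i$ and the phase of $x_i$, and put $v_0=\sqrt{1-c^2}$. Then $v^Hx=c$ and $\|v\|^2=1-\kappa_1^{-2}$, so $G=I-vv^H$ has condition number $\kappa_1^2$. By (23) and (10), $s_0=\sqrt{1-c^2}\ge s_i$ for all $i\in R$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

We discard the zero entries of $u$ and assume that $u_1$ is the largest entry.

### A. Upper bound and flat vectors

Consider the triples with

$$\xi=\sqrt X\,\frac u{\|u\|},\qquad b=\sqrt B\,\frac u{\|u\|},\qquad XB=c^2,$$

whose value $h^2=c^2-B$ is positive. They satisfy (8) with equality. Condition (7) holds for all $i$ if and only if it holds for $i=1$, that is,

$$(X+B-2c^2)\cos^2\phi\le1-c^2.$$

Subtract $(1-c^2)\cos^2\phi$ from both sides, and use $X+B-1-c^2=h^2(1-B)/B$ and $1-c^2=1-B-h^2$. The condition becomes

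$$\cot^2\phi\le\frac{B(1-B-h^2)}{h^2(1-B)}=\Big(\frac1h-1\Big)^2-\frac{(1-B-h)^2}{h^2(1-B)}.$$

The least possible $1/h$ is therefore $1+\cot\phi$. It is attained at $B=1-h$ and $c^2=1-h+h^2$. This proves the upper bound.

If $u$ is flat, apply the averaging in the proof of Lemma 2 with all entries of $D$ equal. It turns any admissible triple into one with constant $b$ and the same value. The above family is then optimal, which gives equality.

### B. Lower bound

Let $(\xi,b,c)$ be admissible with $h^2=c^2-\|b\|^2>0$. Write $c=\cos\theta$, $b_1=\sin\theta_1$ and $\psi=\theta+\theta_1$, with $\theta,\theta_1\in[0,\pi/2)$. Since $b_1<c$, we have $\psi<\pi/2$. Let $\bar\xi$ and $\bar b$ be the norms of $\xi$ and $b$ with their first entry removed.

Inequality (10) gives $\xi_1\le\sin\psi$. By (8) and the Cauchy–Schwarz inequality,

$$\bar\xi\,\bar b\ge\cos\theta-\sin\psi\sin\theta_1=\cos\psi\cos\theta_1>0.$$

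Hence

$$\cot\phi=\frac{\xi_1}{\bar\xi}\le\tan\psi\ \frac{\bar b}{\cos\theta_1}.$$

Put $C=\cos^2\psi$ and $z=\tan\theta_1$. From $\bar b^2=c^2-b_1^2-h^2$ and $c/\cos\theta_1=\cos\psi+z\sin\psi$, we obtain

$$\frac{\bar b^2}{\cos^2\theta_1}=C-h^2+2z\sqrt{C(1-C)}-(C+h^2)z^2\le\frac{C-h^4}{C+h^2},$$

where the last step maximizes over $z$. Consequently,

$$\cot^2\phi\le\frac{(1-C)(C-h^4)}{C(C+h^2)}=\frac{(1-h)^2(1+h^2)}{h^2}-\frac{\big((1-h+h^2)C-h^3\big)^2}{h^2\,C(C+h^2)}.$$

The first term on the right is $(1/h-1)^2+(1-h)^2$. By (12), it follows that $1/h\ge\kappa_0(\phi)$.

### C. Equality when $\cos\phi\ge4/5$

Let $h=1/\kappa_0(\phi)$ and $p=1-h+h^2$. Choose the nonnegative numbers given by

$$c^2=\frac{1+h^2}{1+h},\qquad\xi_1^2=\frac{(1-h)(1+h^2)}p,\qquad\bar\xi^2=\frac{h^2}{(1-h)p},$$

$$b_1^2=\frac{1-h}{(1+h)p},\qquad\bar b^2=h^2(1+h^2)\,b_1^2.$$

Let the remaining entries of $\xi$ and $b$ be proportional to those of $u$, with norms $\bar\xi$ and $\bar b$. By (12), $\xi_1/\bar\xi=\cot\phi$, so $\xi$ is a multiple of $u$.

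We have $\xi_1b_1=c(1-h)/p$ and $\bar\xi\bar b=ch^2/p$, so (8) holds with equality. Direct substitution gives $c^2-b_1^2-\bar b^2=h^2$ and

$$\xi_1^2+b_1^2-2c\,\xi_1b_1=\frac{h(1-h)}{1+h}=1-c^2,\qquad\bar\xi^2+\bar b^2-2c\,\bar\xi\bar b=\frac{h^3}{1-h}.$$

Each pair $(\xi_i,b_i)$ with $i\ge2$ is $(\bar\xi,\bar b)$ multiplied by a number in $[0,1]$. Thus (7) holds for all $i$ if $h^3/(1-h)\le h(1-h)/(1+h)$, that is, if $h^3+2h\le1$.

When $\cos\phi\ge4/5$, equation (12) gives $h+1/h\ge8/3$. Hence $h\le(4-\sqrt7)/3<0.452$, and $h^3+2h<1$. The triple is admissible, so $\kappa_1(u)\le\kappa_0(\phi)$. ∎

## APPENDIX C
## PROOF OF (16)

Put $\kappa=\kappa^*(x)$, $d=\kappa-1$ and $w=\cot\Phi$. By (12) and (15),

$$d\le w\le d\sqrt{1+\kappa^{-2}}\le d+\frac d{2\kappa^2}.$$

Since $\kappa^2=(1+d)^2\ge4d$, we get $w-d\le1/8$. In particular $w\le\kappa$, and so $w-d\le1/(2\kappa)\le1/(2w)$.

It remains to show that $w-d\le2w^2$. This is immediate if $w>1/2$, so assume that $w\le1/2$. Let $R$ attain (14), and take $G$ from Lemma 1(ii). Scale it so that

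$$\|G-I\|\le\delta=\frac{\kappa^2-1}{\kappa^2+1},$$

and put $f=Gx_R$. The inequalities $s_i\le s_0$ imply $|f_i|\le\kappa|f_0|$ for $i\in R$.

Let $n=\lceil1/w\rceil$, and let $J$ index the $\min\{n,|R|\}$ largest entries of $x_R$ in modulus. Since $|f_0|^2+\|f_J-x_J\|^2\le\delta^2\|x_R\|^2$, the Cauchy–Schwarz inequality gives

$$\|x_J\|\le\kappa\sqrt n\,|f_0|+\|f_J-x_J\|\le\sqrt{n+1}\ \kappa\delta\,\|x_R\|.$$

On the other hand, (2) shows that removing the largest entry of any subvector of $x$ multiplies its energy by at most $\sin^2\Phi=(1+w^2)^{-1}$. Hence

$$\frac{\|x_J\|^2}{\|x_R\|^2}\ge1-(1+w^2)^{-n}\ge\frac{nw^2}{1+nw^2}.$$

We combine the two estimates, using $nw^2\le3w/2$ and $1/n\le w$:

$$w^2\le(1+nw^2)\Big(1+\frac1n\Big)(\kappa\delta)^2\le\Big(1+\frac{5w}4\Big)^2(\kappa\delta)^2.$$

Finally, $\kappa\delta\le(\kappa^2-1)/2\le d(1+w/2)$. Therefore

$$d\ge\frac w{(1+5w/4)(1+w/2)}\ge w(1-2w).\qquad∎$$
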